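# What slows the proper booster?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansour, Nock and Williamson proved that one algorithm, ModaBoost, boosts strictly proper losses over many model architectures. At best, their theorem needs $O(1/(\varepsilon^2\gamma^2))$ iterations to reach margin error $\varepsilon$ from edge $\gamma$. We show that rescaling the model after each iteration improves the dependence on $\varepsilon$ for every loss and architecture that their theorem covers. For the log-loss, the rate becomes $O(\log^2(1/\varepsilon)/\gamma^2)$. The unmodified algorithm also attains this rate, for the log- and Matusita losses among others, if its regions are suitably chosen. We then prove that the rate is optimal: every booster that weights examples by the residuals of a posterior estimate needs $\Omega(\log^2(1/\varepsilon)/\gamma^2)$ weak hypotheses, a logarithmic factor more than AdaBoost.

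## 1 Introduction

While looking for the cause of Long and Servedio's negative result [2], Mansour, Nock and Williamson [1] obtained a very general boosting theorem. It covers symmetric and asymmetric proper losses. It applies at once to linear separators, decision trees, alternating decision trees, nearest neighbors and labeled branching programs. Its rate, however, is governed by $1/\varepsilon^2$, whereas AdaBoost [3] needs only $\log(1/\varepsilon)$. How much of this gap is due to proper losses?

*Our first contribution* is a stronger theorem under the same assumptions (Theorem 1). We add one step to ModaBoost, which multiplies all coefficients by a common scalar and so preserves the architecture. The constant numerator in the rate of [1] is then replaced by a quantity that vanishes with $\varepsilon$. Some change is necessary, because the rate of [1] is tight for the original algorithm (Lemma 2).

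*Our second contribution* keeps ModaBoost as it is and only specifies the regions on which it calls the weak learner (Theorem 2). For losses with power-law curvature, this is at least as fast as rescaling.

*Our third contribution* is a matching lower bound (Theorem 3). It holds for every loss, every way of fitting coefficients and every architecture assembled from the weak hypotheses.

The table shows the dependence on $\varepsilon$ at a fixed margin. Each entry is to be multiplied by $1/\gamma^2$.

| Loss | [1] | Theorem 1 | Theorem 2 | Lower bound |
|---|---|---|---|---|
| log | $\varepsilon^{-2}$ | $\log^2(1/\varepsilon)$ | $\log^2(1/\varepsilon)$ | $\log^2(1/\varepsilon)$ |
| Matusita | $\varepsilon^{-2}$ | $\varepsilon^{-1/2}$ | $\log^2(1/\varepsilon)$ | $\log^2(1/\varepsilon)$ |
| square; asymmetric loss of [1] | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\log^2(1/\varepsilon)$ |
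| any loss covered by [1] | $\varepsilon^{-2}$ | $o(\varepsilon^{-2})$ | – | $\log^2(1/\varepsilon)$ |

If the model's output may pass through an increasing function, the lower bound is attained for every loss (Corollary 2).

The rescaling step comes from greedy approximation, where it is due to Petrova [4] and to Gao and Petrova [5]. Section I of the Appendix compares our results with theirs and with other work. As in [1], all guarantees are on the training sample.

Section 2 fixes the setting. Sections 3 and 4 give the upper bounds and Section 5 gives the lower bound. Section 6 presents two worst-case runs, and Section 7 concludes.

## 2 Definitions and setting

**Losses.** We consider strictly proper differentiable (SPD) losses, with partial losses $\ell_1,\ell_{-1}$. The Bayes risk $\underline L(p)=p\ell_1(p)+(1-p)\ell_{-1}(p)$ is strictly concave, and we take it to be finite and continuous on $[0,1]$. On $(0,1)$ it satisfies $-\underline L''=\ell_{-1}'-\ell_1'$.

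The *link* is $-\underline L'$. Its inverse $\eta:\mathbb R\to[0,1]$ is extended by $0$ and $1$ outside the link's range. The surrogate loss of a prediction $z$ on a label $y\in\{0,1\}$ is

$$\phi_y(z)=\sup_{p\in[0,1]}\{(p-y)z+\underline L(p)-\underline L(y)\}. \tag{1}$$

The supremum is attained at $p=\eta(z)$. Hence $\phi_y$ is convex and nonnegative, $\phi_y'=\eta-y$, and $\phi_1(+\infty)=\phi_0(-\infty)=0$.

**Risk and weights.** The sample is $\mathcal S=\{(x_i,y_i)\}_{i\in[m]}$, and $y^*=2y-1$. The symbols $\mathbb E,\mathbb P$ refer to a uniformly drawn example. For a model $H:\mathcal X\to\mathbb R$, let

$$\Phi(H)=\mathbb E[\phi_{y_i}(H(x_i))],\qquad w_i(H)=|y_i-\eta(H(x_i))|,\qquad \overline w(H)=\mathbb E[w_i(H)].$$

We start from $H_0=0$ and write $\Phi_0=\Phi(H_0)$.

Fix a margin $\theta\ge0$ such that $\underline w(\theta)=\min\{1-\eta(\theta),\eta(-\theta)\}>0$. Fix $\varepsilon\in(0,1)$ and put
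$$\zeta=\varepsilon\,\underline w(\theta).$$
An example with margin at most $\theta$ has weight at least $\underline w(\theta)$. Therefore

$$\overline w(H)<\zeta\quad\Longrightarrow\quad \mathbb P[y_i^*H(x_i)\le\theta]<\varepsilon. \tag{2}$$

**ModaBoost.** Iteration $t$ has three steps.

1. Choose a region $\mathcal X_t\subseteq\mathcal X$, and let $[m]_t=\{i:x_i\in\mathcal X_t\}$.
2. Obtain $h_t$ from the weak learner, called with the weights $w_{t,i}=w_i(H_{t-1})$, $i\in[m]_t$.
3. Set $H_t=H_{t-1}+\alpha_t\mathbf 1_{\mathcal X_t}h_t$, where $\alpha_t$ minimises $\Phi$.

Like [1], we assume that the minimum is attained. When it is not, our proofs hold for any sufficiently long step.

The following assumptions depend on a parameter $a\in[0,1]$. **For $a=0$ they are those of [1].**

* **LOSS$_a$.** The loss is SPD, and $-\underline L''(p)\ge\kappa\,(p(1-p))^{-a}$ on $(0,1)$ for some $\kappa>0$.
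* **WLA.** For some $\gamma\in(0,1]$, every $h_t$ satisfies
$$\left|\sum_{i\in[m]_t}\frac{w_{t,i}}{\sum_{j\in[m]_t}w_{t,j}}\cdot\frac{y_i^*h_t(x_i)}{\max_{j\in[m]_t}|h_t(x_j)|}\right|\ge\gamma.$$
* **$u_t$ compliance.** There are $u_t>0$ such that $J_a([m]_t,t)\ge u_tJ_a([m],t)$, where
$$J_a(\mathcal W,t)=\mathrm{Card}(\mathcal W)\cdot\big(\mathbb E_{i\sim\mathcal W}[w_{t,i}]\big)^{2-a}.$$

Let $U(T)=\sum_{t\le T}u_t$. The main theorem of [1] takes $a=0$ and gives margin error below $\varepsilon$ once

$$U(T)\ge\frac{2\Phi_0}{\kappa\gamma^2\zeta^2}. \tag{3}$$

(In its normalisation, the numerator is at least the one shown.) That theorem is phrased for the last iterate, but Case 1 of its proof ends as soon as $\overline w(H_t)<\zeta$. We make this stopping rule explicit, and we also control later iterates.

## 3 Rescaling speeds up every loss and every architecture

Weights are at most $1$, while surrogate losses are unbounded. A few badly misclassified examples can thus carry most of the risk and little weight. The guaranteed progress depends on the weight, so it can be tiny while the risk is still large.

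**R-ModaBoost** prevents this by ending each iteration with a fourth step.

4. Replace $H_t$ by $s_tH_t$, where $s_t$ minimises $\Phi(sH_t)$ over $s\in[0,1]$.

This is a one-dimensional convex problem. It makes no call to the weak learner and changes no region or hypothesis. Its effect is measured by

$$B(\delta)=\inf_{z\ge0}\big\{z\delta+\max\{\phi_1(z),\phi_0(-z)\}\big\}.$$

The function $B$ is concave and nondecreasing, and $B(\delta)\to0$ as $\delta\to0$. For a symmetric loss with $\underline L(0)=0$, it is the Bayes risk itself: $B(\delta)=\underline L(\min\{\delta,1/2\})$.

**Lemma 1.** *Every iterate of R-ModaBoost, including $H_0$, satisfies $\Phi(H_t)\le B(\overline w(H_t))$.*

Proof in Appendix, Section II.1. We can now state the main upper bound.

**Theorem 1.** *Let $a\in[0,1]$. Run R-ModaBoost under **LOSS$_a$**, **WLA** and $u_t$ compliance. If*

$$U(T)\ \ge\ \frac{2^{1+a}(2-a)}{\kappa\gamma^2}\int_\zeta^\infty\frac{\min\{B(\delta),\Phi_0\}}{\delta^{3-a}}\,d\delta, \tag{4}$$

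*then $\overline w(H_t)<\zeta$ for some $t\le T$. For this $t$,*
$$\mathbb P[y_i^*H_t(x_i)\le\theta]<\varepsilon,\qquad\text{and}\qquad \Phi(H_s)\le B(\zeta)\ \text{ for all }s\ge t.$$
*For $a=0$, the right-hand side of (4) is at most*

$$\frac{2\min\{\Phi_0,\,2B(\zeta)\}}{\kappa\gamma^2\zeta^2}. \tag{5}$$

Proof in Appendix, Section II.3. Bound (5) never exceeds (3). For each fixed loss, its ratio to (3) tends to $0$ with $\varepsilon$.

**Corollary 1.** *Condition (4) holds if $U(T)\ge b$, with $b$ as follows.*

| Loss | $a$ | $b$ |
|---|---|---|
| log | $1$ | $2\,(1+\ln^2(e/\zeta))/\gamma^2$ |
| Matusita, $\underline L(p)=2\sqrt{p(1-p)}$ | $1$ | $16/(\gamma^2\sqrt\zeta)$ |
| square, $\underline L(p)=p(1-p)$ | $0$ | $2/(\gamma^2\zeta)$ |
| any **LOSS$_0$** loss with $\lvert\underline L'\rvert\le\Lambda$ | $0$ | $4\Lambda/(\kappa\gamma^2\zeta)$ |

Proof in Appendix, Section II.4. The last row includes the asymmetric loss used in [1].

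**Remark 1.** By Markov's inequality, every iterate $s\ge t$ has margin error at most $B(\zeta)/\min\{\phi_1(\theta),\phi_0(-\theta)\}$. Fix $\theta$ and adjust $\zeta$ accordingly. The *last* iterate then has margin error below $\varepsilon$ with $b=O(\log^2(1/\varepsilon)/\gamma^2)$ for the log-loss, and with $b=O(1/(\varepsilon\gamma^2))$ for the other rows.

For $a=0$ compliance is unchanged, so every application in [1] inherits the new rate. The usual compliance argument also works for $a>0$. Indeed, if $[m]$ is partitioned into $N$ cells, Jensen's inequality gives $\sum_{\mathcal W}J_a(\mathcal W,t)\ge J_a([m],t)$, so the best cell is $1/N$ compliant.

**Application #1: linear separators.**

▷ *Compliance:* $\mathcal X_t=\mathcal X$, so $u_t=1$.

▷ *Boosting rate:* $T\ge b$ suffices. For the log-loss this is $O(\log^2(1/\varepsilon)/\gamma^2)$, with no dependence on $m$.

**Application #2: decision trees and alternating decision trees.**

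▷ *Compliance:* the partitions used in [1] give $U(T)\ge\ln(1+T)$ for trees. They give $U(T)\ge N\ln(1+T/N)$ for alternating trees of out-degree $N$. The second half of a split may be fitted before Step 4, since this does not increase the risk.

▷ *Boosting rate:* $T\ge e^{b}$ and $T\ge Ne^{b/N}$ suffice, respectively. For plain trees at $\theta=0$, the rate in the log-loss case is of the same order as that of Kearns and Mansour [6], and we claim no advance on tree size.

**Application #3: $k$-nearest neighbors.**

▷ *Compliance:* each example lies in at least $k$ of the $m$ reciprocal neighborhoods. For $a=1$, the heaviest one therefore has $u_t=k/m$.

▷ *Boosting rate:* $T\ge mb/k$ suffices for the log- and Matusita losses.

**Application #4: labeled branching programs.**

▷ *Compliance:* as in [1], leaves are merged to keep $u_t\ge T^{-c}$, for a fixed $c\in(0,1)$.

▷ *Boosting rate:* $T\ge b^{1/(1-c)}$ suffices. For the log-loss this is polylogarithmic in $1/\varepsilon$, against $\varepsilon^{-2/(1-c)}$ in [1].

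Weights depend on the loss only through the estimated posterior. The log-loss rate therefore transfers to every loss, provided the model is additive in the logit scale and not in the loss's own link.

**Corollary 2.** *Let $\ell$ be any SPD loss, with no curvature assumption, and define $\zeta$ from $\ell$. Let $G_t$ be the iterates of R-ModaBoost for the log-loss, under **WLA** and $u_t$ compliance with $a=1$. Put*
$$H_t=-\underline L'\big(1/(1+e^{-G_t})\big).$$
*The weights used by the algorithm are then the weights of $H_t$ for $\ell$. If $U(T)\ge2(1+\ln^2(e/\zeta))/\gamma^2$, some $t\le T$ has $\mathbb P[y_i^*H_t(x_i)\le\theta]<\varepsilon$.*

Proof in Appendix, Section II.4.

## 4 Choosing the regions can replace rescaling

Step 1 offers another way to deal with badly misclassified examples. Predictions of comparable magnitude can be treated together, so that large predictions receive large steps. Define the *shells*

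$$I_j^+=\{z\ge0:\ 2^j\le1+z<2^{j+1}\},\qquad I_j^-=\{z<0:\ 2^j\le1-z<2^{j+1}\}.$$

We assume power-law curvature.

* **POWER.** The loss is SPD, and there are $\beta_-,\beta_+\in[0,2)$ such that $-\underline L''(p)\,p^{\beta_-}(1-p)^{\beta_+}$ lies between two positive constants on $(0,1)$.

Both exponents equal $1$ for the log-loss and $3/2$ for the Matusita loss. Both equal $0$ for the square loss and for the asymmetric loss of [1].

**Theorem 2.** *Assume **POWER** and **WLA**, and let $\beta=\min\{\beta_-,\beta_+,1\}$. There is an explicit rule, independent of $\gamma$, that picks a shell $I$ at each iteration and sets $\mathcal X_t=\{x:H_{t-1}(x)\in I\}$. With this rule, the unmodified ModaBoost reaches $\overline w(H_t)<\zeta$, and hence margin error below $\varepsilon$, within*

$$O\!\left(\frac{\ln^2(1/\zeta)+\zeta^{\beta-1}}{\gamma^2}\right)$$

*iterations. The constant depends only on the loss. In particular, the bound is $O(\ln^2(1/\zeta)/\gamma^2)$ whenever $\beta_-,\beta_+\ge1$.*

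Proof in Appendix, Section II.5, where the rule is (9). The output is a partition-linear model in the sense of [1], with one term per iteration.

## 5 Residual weights cannot go faster

The weight of an example is the absolute residual of a posterior estimate. This property alone forces the squared logarithm.

**Definition 1.** In round $t$, a *residual booster* chooses a region $\mathcal X_t$ and a function $p_t:\mathcal X\to[0,1]$. Both depend on $x$ only through $h_1(x),\dots,h_{t-1}(x)$. It calls the weak learner with the weights
$$\mathbf 1_{\mathcal X_t}(x_i)\,|y_i-p_t(x_i)|,$$
not all zero. After $T$ rounds it outputs a function of $h_1(x),\dots,h_T(x)$. It may choose all these functions with full knowledge of $\mathcal S$ and unlimited computation.

This includes ModaBoost and R-ModaBoost, for any loss, with linear separators, trees, alternating trees, branching programs or shells. It also includes Corollary 2, totally corrective updates and arbitrary recalibration. It excludes nearest neighbors, whose regions can single out individual examples.

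**Theorem 3.** *Let $0<\gamma\le1/10$, $0<\varepsilon\le4^{-8}$, and*

$$T<\frac{\lfloor\log_4(1/\varepsilon)\rfloor^2}{1600\,\gamma^2}.$$

*There are a noise-free sample and a weak learner, with $\{-1,1\}$-valued hypotheses satisfying **WLA**, against which every residual booster with $T$ rounds has training error greater than $\varepsilon$.*

Proof in Appendix, Section II.6. The sample has about $\log(1/\varepsilon)$ groups, with geometrically decreasing shares of positive examples. A typical group needs about $\log(1/\varepsilon)/\gamma^2$ informative hypotheses. Residual weights let the weak learner meet **WLA** while informing the equivalent of only two groups per round.

At a fixed margin, Theorem 3 matches Theorem 1 for the log-loss with linear separators. It matches Theorem 2 when $\beta_\pm\ge1$, and Corollary 2 with $u_t=1$ for every SPD loss. **The optimal number of rounds for residual boosting is therefore $\Theta(\log^2(1/\varepsilon)/\gamma^2)$.**

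## 6 Toy examples

Two runs on three distinct observations show that the gain from Step 4 belongs to the algorithm and not only to its analysis.

**Lemma 2.** *Consider the square loss with $\mathcal X_t=\mathcal X$ and $\theta=0$. Let $m\ge17$ be odd and $\varepsilon=1/m$. There are a sample of size $m$ and weak hypotheses satisfying **WLA** that keep the margin error at least $\varepsilon$:*

1. *for all $t\le(m-1)^2/(64\gamma^2)$ under ModaBoost, if $\gamma\le3\varepsilon$;*
2. *for all $t\le(m-1)/(400\gamma^2)$ under R-ModaBoost, if $\gamma\le1/10$.*

Proof in Appendix, Section II.7. By part 1, (3) is tight up to a constant for the original algorithm, in the stated range of $\gamma$. By part 2, the square-loss rate of Corollary 1 is tight for R-ModaBoost.

## 7 Discussion and conclusion: on the link

The gap between ModaBoost and AdaBoost has two parts. The polynomial part can be removed, for the log-loss by a single scalar per iteration. The remaining logarithm comes from the canonical link, under which the gradient of every proper loss is a residual. AdaBoost minimises the Matusita loss through a non-canonical link, and so escapes Theorem 3. This gives a quantitative instance of the view, defended in [1], that parameterisation matters.

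One case stays open. For losses flatter than the log-loss, such as the square loss, we reach the optimal rate only through the reparameterisation of Corollary 2. We do not determine the best rate that the unmodified ModaBoost can attain for them by its choice of regions.

---

# Appendix

Section I reviews earlier work and Section II contains the proofs. The auxiliary lemma carries a letter.

## I What earlier papers give

**Rescaling.** Gao and Petrova [5], following [4], rescale after each greedy step and exploit the resulting orthogonality between gradient and iterate. Lemma 1 uses the same device. Their rates are polynomial and depend on the $\ell_1$ norm of a minimiser in the span of a dictionary. Lin, Wang and Xu [7] apply a related shrinkage to boosting. A $1/\varepsilon$ rate for smooth losses with linear models is thus familiar. Theorem 1 needs no comparator in the model class, covers all partition-linear architectures, and adapts to the Bayes risk.

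**Logistic and bounded weights.** MadaBoost [8] and FilterBoost [9] have bounds of order $1/(\varepsilon\gamma^2)$. Telgarsky [10] proves a $\log(1/\varepsilon)$ rate for the logistic loss, with constants as large as $2^m$. His $\Omega(1/\varepsilon)$ lower bound, which [1] uses as a benchmark, concerns data that are not weakly learnable and so does not conflict with our results.

The best bound without dependence on $m$ that we know for the logistic loss follows from Axiotis and Sviridenko [11]. Their fully corrective greedy method, compared with a separator of $\ell_1$ norm $\log(1/\varepsilon)/\gamma$, takes $O(\log^3(1/\varepsilon)/\gamma^2)$ rounds. Corollary 1 saves a logarithm, accepts any hypotheses satisfying **WLA**, and uses only scalar optimisations. Theorem 3 shows that nothing more can be saved.

**Squared logarithms.** Bounding the risk by a concave function of the error is the mechanism of Kearns and Mansour [6] for trees. Lemma 1 makes it available for all architectures. Squared logarithms also occur in upper bounds for branching programs [12] and for boosting under Massart noise [13]. The latter withholds high-confidence examples from the weak learner, an idea related to our shells.

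**Lower bounds.** Freund [14] proved the general bound $\Omega(\log(1/\varepsilon)/\gamma^2)$, and we borrow his weak learner that returns noisy copies of the labels. We know of no earlier lower bound that separates all residual boosters from AdaBoost.

## II Supplementary material on proofs

### II.1 Proof of Lemma 1

Let $G$ be the model before Step 4, and let $f(s)=\Phi(sG)$. Since $s_t$ minimises $f$ on $[0,1]$, we have $s_tf'(s_t)\le0$. For $H=s_tG$ and $p_i=\eta(H(x_i))$, this reads

$$\mathbb E[(p_i-y_i)H(x_i)]\le0.$$

The same inequality is trivial for $H_0=0$. The supremum in (1) is attained at $p_i$, so

$$\Phi(H)=\mathbb E[(p_i-y_i)H(x_i)]+\mathbb E[\underline L(p_i)-\underline L(y_i)]\le\mathbb E[\underline L(p_i)-\underline L(y_i)].$$

For $z\ge0$, applying (1) at the point $y^*z$ gives $\underline L(p)-\underline L(y)\le z|y-p|+\phi_y(y^*z)$ for every $p$. Hence
$$\Phi(H)\le z\,\overline w(H)+\max\{\phi_1(z),\phi_0(-z)\}.$$
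Take the infimum over $z$. ∎

### II.2 Progress in one iteration

Under **LOSS$_a$** or **POWER**, $\eta$ is Lipschitz. Fix an iteration $t$. Scale $h_t$ so that its edge is positive and $\max_{[m]_t}|h_t|=1$. Define

$$w_i(s)=w_i(H_{t-1}+sh_t),\qquad W(s)=\frac1m\sum_{i\in[m]_t}w_i(s),\qquad W=W(0)>0.$$

**Lemma A.** *Let $D>0$. Suppose that $\frac1m\sum_{i\in[m]_t}|w_i'(s)|\le D$ for almost every $s\in[0,\gamma W/D]$ with $W(s)\le2W$. Then Step 3 decreases $\Phi$ by at least $\gamma^2W^2/(2D)$.*

*Proof.* Let $s_1$ be the largest point of $[0,\gamma W/D]$ such that $W(\cdot)\le2W$ on $[0,s_1]$. Then $W(s_1)\le W+Ds_1$. If $s_1<\gamma W/D$, this is less than $2W$, and continuity contradicts the maximality of $s_1$. So the derivative bound holds on the whole interval.

Using **WLA** at $s=0$, we get on this interval

$$-\frac{d}{ds}\Phi(H_{t-1}+s\mathbf 1_{\mathcal X_t}h_t)=\frac1m\sum_{i\in[m]_t}w_i(s)\,y_i^*h_t(x_i)\ge\gamma W-Ds.$$

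The integral of the right-hand side over $[0,\gamma W/D]$ is $\gamma^2W^2/(2D)$. The optimal step does at least as well. ∎

### II.3 Proof of Theorem 1

Under **LOSS$_a$**, we have $\eta'\le(\eta(1-\eta))^a/\kappa$ almost everywhere. Hence $|w_i'(s)|\le w_i(s)^a/\kappa$.

Let $q=\mathrm{Card}([m]_t)/m$. By concavity of $w\mapsto w^a$, Lemma A applies with $D=q^{1-a}(2W)^a/\kappa$. Also, $J_a([m]_t,t)/m=W^{2-a}q^{a-1}$. Step 4 does not increase the risk, so compliance gives

$$d_t:=\Phi(H_{t-1})-\Phi(H_t)\ \ge\ c\,u_t\,\overline w(H_{t-1})^{2-a},\qquad c=\frac{\kappa\gamma^2}{2^{1+a}}. \tag{6}$$

Suppose that $\overline w(H_t)\ge\zeta$ for all $0\le t\le T$. Let $\Sigma(\delta)$ be the sum of the $d_t$ over those $t\in[T]$ with $\overline w(H_{t-1})\le\delta$. Since $w^{a-2}=(2-a)\int_w^\infty\delta^{a-3}d\delta$, inequality (6) yields

$$c\,U(T)\le\sum_{t=1}^Td_t\,\overline w(H_{t-1})^{a-2}=(2-a)\int_\zeta^\infty\Sigma(\delta)\,\delta^{a-3}\,d\delta. \tag{7}$$

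If the sum $\Sigma(\delta)$ is nonempty, let $\tau$ be its first index. All $d_t$ are nonnegative, so Lemma 1 gives

$$\Sigma(\delta)\le\Phi(H_{\tau-1})-\Phi(H_T)\le\min\{B(\delta),\Phi_0\}-\Phi(H_T).$$

Moreover $\Phi(H_T)>0$. Indeed, some example has positive weight, so its nonnegative surrogate has a nonzero derivative and cannot vanish.

Thus $\Sigma(\delta)\le\min\{B(\delta),\Phi_0\}$ for all $\delta$, with strict inequality for $\delta\ge1$. Then (7) contradicts (4).

So $\overline w(H_t)<\zeta$ for some $t\le T$. The margin bound is (2). The risk bound follows from Lemma 1, because the risk never increases.

Finally, $B$ is concave and nonnegative, so $B(\delta)\le B(\zeta)\delta/\zeta$ for $\delta\ge\zeta$. For $a=0$, the integral in (4) is therefore at most $\min\{\Phi_0/2,B(\zeta)\}/\zeta^2$. This gives (5). ∎

### II.4 Proof of Corollaries 1 and 2

*Log-loss.* Here $a=\kappa=1$. We have $B(\delta)\le\delta\ln(e/\delta)$ on $(0,1]$ and $B\le1$ everywhere. The integral in (4) is at most

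$$\int_\zeta^1\frac{\ln(e/\delta)}{\delta}\,d\delta+1=\frac{1+\ln^2(e/\zeta)}2.$$

*Matusita loss.* We have $-\underline L''=\frac12(p(1-p))^{-3/2}\ge(p(1-p))^{-1}$, so we take $a=\kappa=1$. Since $B(\delta)\le2\sqrt\delta$, the integral is at most $4/\sqrt\zeta$.

*Bounded link.* If $|\underline L'|\le\Lambda$, then $\phi_1(\Lambda)=\phi_0(-\Lambda)=0$. So $B(\delta)\le\Lambda\delta$, and for $a=0$ the integral is at most $\Lambda/\zeta$. The square loss has $\Lambda=1$ and $\kappa=2$.

In all cases the factor before the integral is $4/(\kappa\gamma^2)$. This proves Corollary 1.

For Corollary 2, note that $\eta(H_t)=1/(1+e^{-G_t})$, so the two sets of weights coincide. The proof of Theorem 1 is valid for any threshold $\zeta\in(0,1)$. Apply it to the log-loss, then apply (2) to $\ell$. ∎

### II.5 Proof of Theorem 2

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on the loss. We may assume that $\zeta$ is below such a constant, since otherwise we can aim at that constant. As $\underline w(\theta)>0$, we can fix $\nu\in(0,1/2]$, depending only on the loss, with $\eta(-\nu)>0$ and $\eta(\nu)<1$.

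**Estimates on the link.** We treat the positive side; the negative side is symmetric, with $\beta_-$ in place of $\beta_+$. Let $z\ge-\nu$ and $r=1-\eta(z)$. Let $w=|y-\eta(z)|$, for either label. Then $r\lesssim w$, and $-r'=\eta'\asymp r^{\beta_+}$ wherever $r>0$. Integrating gives three cases.

* If $\beta_+>1$, then $r^{\beta_+-1}\asymp1/(1+z)$, so $\eta'\lesssim w/(1+z)$.
* If $\beta_+=1$, then $r$ and $\eta'$ decay exponentially.
* If $\beta_+<1$, then $r$ and $\eta'$ vanish beyond a constant.

For $z\ge0$, changing variables gives $\phi_1(z)=\int_z^\infty r\lesssim r^{2-\beta_+}\lesssim(1+z)r$ in all three cases. Also $\phi_0(z)\le\phi_0(0)+z\lesssim(1+z)\eta(z)$. With the negative side, we obtain for all $z$ and $y$

$$\phi_y(z)\lesssim(1+|z|)\,w. \tag{8}$$

**Frozen examples.** We use only shells with $j<n$, where $n\ge1$ is chosen below. An example with $1+|H|\ge2^n$ is *frozen*: it is never updated again. The other examples are *live*.

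Consider a frozen example at $z>0$. If it is positive, its weight is $r(z)\le\phi_1(0)/z$. If it is negative, its weight is at most $1\le\phi_0(z)/(\eta(0)z)$. Similar bounds hold for $z<0$. The risk never exceeds $\Phi_0\lesssim1$, so frozen examples contribute $O(2^{-n})$ to $\overline w$. Choose $n$ with $2^n\asymp1/\zeta$ so that they contribute at most $\zeta/2$.

**The rule.** For a shell $I$ of index $j$, let $\beta_I$ be the exponent of its side. Let $W_I$ be $1/m$ times the total weight of the examples with $H_{t-1}(x_i)\in I$.

Call $I$ *slow* if $\beta_I<1$ and $2^j\le C$, or if $\beta_I=1$ and $2^j\le C\ln(1/\zeta)$. Call it *fast* otherwise. For a large enough constant $C$, the estimates above show that within distance $\nu2^j$ of $I$,

$$\eta'\lesssim2^{-j}(w+\zeta^3)\ \text{ if $I$ is fast},\qquad \eta'\lesssim w^{\beta_I}\ \text{ if $I$ is slow}.$$

For a fast shell with $\beta_I=1$, this uses $\eta'\lesssim\zeta^4\lesssim2^{-j}\zeta^3$.

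The rule picks the shell with the largest score

$$G_I=\begin{cases}2^jW_I^2/(W_I+\zeta^3)&\text{if $I$ is fast},\\ W_I^{2-\beta_I}&\text{if $I$ is slow}.\end{cases} \tag{9}$$

Let $G$ be this largest score. Apply Lemma A with $D=C'2^{-j}(W_I+\zeta^3)$ in the fast case. In the slow case, use $D=C'W_I^{\beta_I}$ and concavity. For a large enough constant $C'$, we have $\gamma W_I/D\le\nu2^j$, so the bounds on $\eta'$ hold along the whole step. Hence $\Phi$ decreases by $\gtrsim\gamma^2G$.

**Some shell has a large score.** Suppose $\overline w(H_{t-1})\ge\zeta$. Let $V_{t-1}$ be $\zeta$ plus the contribution of live examples to $\Phi(H_{t-1})$. Let $M=\sum_I2^jW_I$, summed over the $2n$ shells.

Live examples contribute at least $\zeta/2$ to $\overline w$, so $M\ge\zeta/2$. Together with (8), this gives $M\gtrsim V_{t-1}$.

We now bound $M$ from above.

* A fast shell has $2^jW_I\le2G+2^j\zeta^3$, as one sees by comparing $W_I$ with $\zeta^3$.
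* Slow shells with $\beta_I=1$ have $W_I\le G$ and $\sum2^j\lesssim n$.
* Slow shells with $\beta_I<1$ have $W_I\le G^{1/(2-\beta_I)}\le G+G^{1/(2-\beta)}$ and $\sum2^j\lesssim1$.

So $M\lesssim nG+G^{1/(2-\beta)}+\zeta^2$. The last term can be dropped, because $M\ge\zeta/2$ and $\zeta$ is small. It follows that

$$G\gtrsim F(V_{t-1}),\qquad F(v)=\min\{v/n,\ v^{2-\beta}\}.$$

**Summation.** Only live examples are updated, and freezing an example removes a nonnegative term from $V$. Therefore $V_{t-1}-V_t\gtrsim\gamma^2F(V_{t-1})$. The function $F$ is increasing, and $\zeta\le V_t\le\Phi_0+\zeta$. If the first $T$ iterations all start with $\overline w\ge\zeta$, then

$$\gamma^2T\lesssim\int_\zeta^{\Phi_0+\zeta}\frac{dv}{F(v)}\le\int_\zeta^{\Phi_0+\zeta}\Big(\frac nv+v^{\beta-2}\Big)dv\lesssim\ln^2(1/\zeta)+\zeta^{\beta-1}.\qquad∎$$

### II.6 Proof of Theorem 3

Let $K=\lfloor\log_4(1/\varepsilon)\rfloor\ge8$. Fix a rational $\rho\in[4\gamma,5\gamma]$, so that $\rho\le1/2$.

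**The sample.** Draw a group $k$ uniformly from $[K]$, and draw $y$ with $\mathbb P[y=1\mid k]=2^{-k}$. For each $t\le T$, independently draw a fair bit $c_t$, a fair sign $\xi_t'$ and a sign $\xi_t$ of mean $\rho$.

All probabilities are rational, so this is the uniform distribution on a finite multiset. Give each element its own observation. This defines a noise-free sample $\mathcal S$, on which all the variables above are functions of $x$.

Fix a residual booster, and fix its random choices if it has any. We build increasing $\sigma$-algebras $\mathcal F_t$ on $\mathcal S$, starting from $\mathcal F_0=\sigma(k)$, with two properties:

* $h_t$ is $\mathcal F_t$-measurable;
* $\mathcal F_t$ depends only on $k$, $y$ and the variables of index at most $t$.

It follows that $\mathcal X_t$ and $p_t$ are $\mathcal F_{t-1}$-measurable, and that $(c_t,\xi_t,\xi_t')$ is independent of $(y,\mathcal F_{t-1})$.

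**The weak learner.** In round $t$, let $\pi=\mathbb P[y=1\mid\mathcal F_{t-1}]$. For each group $l$, define

$$f_l=2^l\,\mathbb E[\mathbf 1_{\mathcal X_t}\pi(1-\pi)\mid k=l].$$

Since $\mathbb E[\pi\mid k=l]=2^{-l}$, we have $f_l\in[0,1]$. Let $j$ be the least index with $f_1+\dots+f_j\ge1$, or $j=K$ if there is none. Then

$$\sum_{l\le j}f_l\le2,\qquad \sum_{l>j}2^{-l}f_l\le\sum_{l\le j}2^{-l}f_l. \tag{10}$$

The second inequality is trivial for $j=K$. For $j<K$, its left side is at most $2^{-j}$ and its right side is at least $2^{-j}$.

Let $A=\mathcal X_t\cap\{k\le j\}$. With $\mathrm{sign}(0)=1$, define

$$g_t=\begin{cases}y^*\xi_t&\text{on }A,\\ \xi_t'&\text{elsewhere},\end{cases}\qquad h_t=\begin{cases}\mathrm{sign}\big(\mathbf 1_{\mathcal X_t}\cdot(\pi-p_t)\big)&\text{if }c_t=0,\\ g_t&\text{if }c_t=1.\end{cases}$$

The weak learner can read $p_t$ on $\mathcal X_t$ from the weights. Let $\mathcal F_t$ be generated by $\mathcal F_{t-1}$, $c_t$ and $g_t$. Both required properties hold.

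**The edge.** Put
$$V=\mathbb E[\mathbf 1_{\mathcal X_t}\pi(1-\pi)],\qquad Q=\mathbb E[\mathbf 1_{\mathcal X_t}|\pi-p_t|].$$
By (10), $\mathbb E[\mathbf 1_A\pi(1-\pi)]\ge V/2$. We also have the identity

$$\mathbb E\big[\,|y-p_t|\;\big|\;\mathcal F_{t-1}\big]=2\pi(1-\pi)+(p_t-\pi)(1-2\pi).$$

Consequently $\mathbb E[\mathbf 1_{\mathcal X_t}|y-p_t|]\le2V+Q$ and $\mathbb E[\mathbf 1_A|y-p_t|]\ge V-Q$. Using $|y-p_t|\,y^*=y-p_t$ and $\rho\le1/2$,

$$\begin{aligned}\mathbb E[\mathbf 1_{\mathcal X_t}|y-p_t|\,y^*h_t]&=\frac Q2+\frac\rho2\,\mathbb E[\mathbf 1_A|y-p_t|]\\&\ge\frac{1-\rho}2\,Q+\frac\rho2\,V\ \ge\ \frac\rho4\,(2V+Q).\end{aligned}$$

The edge is at least $\rho/4\ge\gamma$, so **WLA** holds.

**The information revealed.** Let $\mathrm{ent}$ be the binary entropy in nats. Define

$$\Psi_t=\sum_{l=1}^K2^l\,\mathbb E\big[\mathrm{ent}(\mathbb P[y=1\mid\mathcal F_t])\;\big|\;k=l\big].$$

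On an atom of $\mathcal F_{t-1}$, the expected entropy drops by the mutual information between $y$ and $(c_t,g_t)$. Outside $A$ this is zero.

On an atom inside $A$, the bit $c_t$ is independent of $(y,g_t)$. The sign $g_t$ has mean $\rho(2\pi-1)$, and its mean given $y$ is $\rho y^*$. Kullback–Leibler divergence is at most $\chi^2$ divergence, so the mutual information is at most

$$\frac{\rho^2\,\mathrm{Var}(y^*\mid\mathcal F_{t-1})}{1-\rho^2(2\pi-1)^2}\le\frac{16}3\rho^2\pi(1-\pi).$$

By (10),

$$\Psi_{t-1}-\Psi_t\le\frac{16}3\rho^2\sum_{l\le j}f_l\le\frac{800}3\gamma^2. \tag{11}$$

**The information needed.** Initially,
$$\Psi_0=\sum_{l=1}^K2^l\,\mathrm{ent}(2^{-l})\ge\frac{K(K+1)}2\ln2.$$

Suppose the output has error at most $\varepsilon\le4^{-K}$. Its error within each group is then at most $K4^{-K}\le2^{-K}$. The output is $\mathcal F_T$-measurable, so Fano's inequality in each group gives

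$$\Psi_T\le2^{K+1}\,\mathrm{ent}(2^{-K})\le2(K\ln2+1).$$

For $K\ge8$, it follows that
$$\Psi_0-\Psi_T\ge\frac{K(K-3)}2\ln2-2\ge\frac{K^2}6.$$
By (11), $T\ge K^2/(1600\gamma^2)$, which contradicts the assumption on $T$. ∎

### II.7 Proof of Lemma 2

All labels are positive. The three observations have multiplicities $1$, $(m-1)/2$ and $(m-1)/2$. Put $\lambda=1/(m-1)\le1/16$. Identify a model with its vector $z\in\mathbb R^3$ of predictions, and use the inner product

$$\langle f,g\rangle=\lambda f_1g_1+\tfrac12(f_2g_2+f_3g_3).$$

The weight vector $w(z)$ is $(\mathbf 1-z)/2$, clipped to $[0,1]$.

We prescribe the iterates and let the weak learner return $\Delta=z'-z$, where $z'$ is the successor of $z$. Step 3 moves to $z'$ if $\langle w(z'),\Delta\rangle=0$. The edge is

$$\frac{\langle w(z),\Delta\rangle}{\langle w(z),\mathbf 1\rangle\,\|\Delta\|_\infty}.$$

In both runs, the last two coordinates stay in $(-1,1)$, where the surrogate is strictly convex. So the minimisers below are unique. The first coordinate stays nonpositive, so the margin error is at least $1/m$.

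**Part 1.** Let $d=2\lambda\gamma$. The first two iterates are

$$z^{(1)}=\Big(-\frac1{8\lambda},\ \frac12,\ \frac12\Big),$$

$$z^{(2)}=\Big(-\frac1{8\lambda}-\frac12+2\lambda+\frac{d^2}{2\lambda},\ \ 1-2\lambda+d,\ \ 1-2\lambda-d\Big).$$

Their weights are $(1,\frac14,\frac14)$ and $(1,\lambda-\frac d2,\lambda+\frac d2)$. Substituting shows that $\langle w(z'),\Delta\rangle=0$ in both steps. The first edge is $3\lambda/(1+\lambda)=3\varepsilon\ge\gamma$. The second is at least $(1/8-\lambda)/(1/8+\lambda/2)\ge2/5\ge\gamma$.

Each later step swaps the last two coordinates and adds $\sigma=d^2/\lambda=4\lambda\gamma^2$ to the first. As long as the first coordinate is at most $-1$, we have $\langle w(z'),\Delta\rangle=\lambda\sigma-d^2=0$. The edge is $2d^2/(2\lambda\cdot2d)=\gamma$.

The first coordinate starts at distance at least $1/(16\lambda)$ from $-1$. The run therefore lasts at least $1/(16\lambda\sigma)=(m-1)^2/(64\gamma^2)$ iterations.

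**Part 2.** Let $d=5\lambda\gamma\le\lambda/2$. For $\mu\in[1/2,1]$, let $v(\mu)$ be the smaller root of

$$v(1-v)=d^2+\lambda\mu(1+\mu).$$

Then $3\lambda/4\le v\le3\lambda$ and $0\le v'\le5\lambda$. The iterates have the form

$$z=(-\mu,\ 1-v\pm d,\ 1-v\mp d).$$

No weight is clipped, and $\langle\mathbf 1-z,z\rangle=0$ by the choice of $v$. Hence Step 4 returns $s_t=1$.

The same identity shows that the first iteration can move from $0$ to the point with $\mu=1$. Its edge is $(1-v-\lambda)/(1+\lambda)\ge\gamma$.

Each later step flips the sign of $d$ and replaces $\mu$ by $\mu-\sigma$, for some $\sigma>0$. Put $e=v(\mu)-v(\mu-\sigma)\in[0,5\lambda\sigma]$. Since $\langle\mathbf 1-z,z\rangle=\langle\mathbf 1-z',z'\rangle=0$,

$$2\langle\mathbf 1-z',\Delta\rangle=\langle\mathbf 1,\Delta\rangle-\langle\Delta,\Delta\rangle=\lambda\sigma(1-\sigma)+e(1-e)-4d^2.$$

Let $\sigma_0=8d^2/\lambda=200\lambda\gamma^2\le1/8$, and suppose $\mu-\sigma_0\ge1/2$. The last expression is negative at $\sigma=0$ and nonnegative at $\sigma=\sigma_0$. Choose $\sigma\in(0,\sigma_0]$ at which it vanishes.

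For this choice,
$$\langle\mathbf 1-z,\Delta\rangle=\langle\Delta,\Delta\rangle\ge4d^2,\qquad \langle\mathbf 1-z,\mathbf 1\rangle\le5\lambda,\qquad \|\Delta\|_\infty\le4d.$$
So the edge is at least $d/(5\lambda)=\gamma$.

Counting the first iteration, the run lasts at least $1/(2\sigma_0)=(m-1)/(400\gamma^2)$ iterations. ∎
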